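# A Short Optimality Proof for Greedy Aggregation on Sliding Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basin, Klaedtke, and Zălinescu gave a greedy algorithm that aggregates a sequence with an associative operator over windows whose margins never move left. Their main theorem says that no method relying on associativity alone needs fewer applications of the operator. We prove this by a direct injection from the algorithm's operations into the gates of any competing circuit. The proof uses only that each output depends on exactly the positions in its window, so the algorithm remains optimal among circuits that also exploit commutativity and idempotence. The linear running time follows as a consequence.

*Keywords:* sliding window, greedy algorithm, semigroup circuit, lower bound

## 1. Introduction

*Problem Statement.* Fix an associative operator ⊕ on a set $D$ and elements $a_1,\dots,a_n\in D$. We write $[x,y]$ for the set of positions $\{x,\dots,y\}$ and call $a_x\oplus\dots\oplus a_y$ its *aggregate*.

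**Input:** Nonempty windows $w_i=[\ell_i,r_i]\subseteq[1,n]$, for $1\le i\le k$, with $\ell_1\le\dots\le\ell_k$ and $r_1\le\dots\le r_k$.

**Output:** The aggregates of $w_1,\dots,w_k$.

The cost of a solution is the number of times it applies ⊕. The main theorem of Basin, Klaedtke, and Zălinescu [1] is that their greedy algorithm has minimum cost, for every window sequence, when only associativity may be exploited. Their proof takes a shortest counterexample, analyzes the history of the subtrees reused in its last window, and rearranges a competing solution to contain matching subtrees.

The proof given here leaves the competing solution untouched. Each greedy operation is charged to a gate found by walking along one path of the competitor. A single property of the algorithm, that it never splits a computed interval while that interval is inside the window, shows that no gate is charged twice.

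*Example.* For the windows $[1,4]$, $[2,6]$, $[3,7]$, the greedy algorithm computes the aggregates of

$$[3,4],\ [2,4],\ [1,4];\qquad [5,6],\ [2,6];\qquad [5,7],\ [3,7].$$

A different solution computes $[3,6]$ instead of $[5,7]$ and extends it to both $[2,6]$ and $[3,7]$. Each uses seven operations. Thus an optimal solution need not contain the greedy intermediate results, and a charging argument must allow for this.

*Overview.* Section 2 recalls the algorithm and Section 3 verifies its output. Section 4 contains the new optimality proof, which consists of Lemma 3 and Theorem 4. Section 5 derives the running time from optimality. Section 6 discusses the scope of the result and earlier work. No result from the literature is assumed.

## 2. Algorithm

The algorithm is that of [1], written in terms of intervals. A *tree over* $[x,y]$ is an ordered binary tree whose leaves are $x,\dots,y$, from left to right, and whose inner nodes have two children. We identify a node, and the subtree rooted there, with the interval of its leaves. A node may store the aggregate of its interval.

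Let $t_0$ be the empty tree and $r_0:=0$. Iteration $i$ builds a tree $t_i$ over $w_i$ in two steps.

1. Collect the *pieces* of $w_i$. These are the maximal subtrees of $t_{i-1}$ contained in $w_i$, together with a one-node tree storing $a_x$ for each position $x\in w_i$ with $x>r_{i-1}$. The pieces partition $w_i$ into intervals. Call them $P_1,\dots,P_m$, from left to right.

2. Join the pieces as
$$t_i:=P_1\oplus\bigl(P_2\oplus(\cdots\oplus(P_{m-1}\oplus P_m)\cdots)\bigr).$$
Each join creates a node, applies ⊕ to the values of its two children, and then discards the value of the left child. Output the value at the root.

The maximal subtrees in step 1 are found, from right to left, by calling the following function on $t_{i-1}$. Here $[\ell_t,r_t]$ is the interval of $t$.

```
reusables(t) =
  if t is empty or r_t < ℓ_i then []
  else if ℓ_t = ℓ_i then [t]
  else let (u, v) = children of t in
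       if ℓ_v ≤ ℓ_i then reusables(v) else v :: reusables(u)
```

Every call on a nonempty tree satisfies $\ell_t\le\ell_i$ and $r_t\le r_i$. In the last case we have $\ell_t<\ell_i\le r_t$, so $t$ is an inner node not contained in $w_i$. Then either $u$ misses $w_i$ or $v$ is contained in it, and the search continues in the other child. Hence the function returns exactly the required subtrees.

We call $P_1,\dots,P_{m-1}$ the *left pieces* of $w_i$, since they become left children. Let $N$ be the total number of applications of ⊕. Two facts are immediate from step 2.

- **(F1)** $N$ is the number of pairs $(i,P)$ such that $P$ is a left piece of $w_i$.
- **(F2)** If $[x,y]$ is a left piece of $w_i$, then $y<r_i$ and $[x,r_i]$ is a node of $t_i$.

## 3. Correctness

We check that a discarded value is never needed again.

**Lemma 1.** *For $1\le i\le k$, the root of $t_i$ and all right children in $t_i$ store their aggregates.*

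*Proof.* We use induction on $i$. If a left child in $t_{i-1}$ is contained in $w_i$, then so is its parent, which has the same left end and has right end at most $r_{i-1}\le r_i$. So each piece of $w_i$ is a new position, the root of $t_{i-1}$, or a right child in $t_{i-1}$. In every case it stores its aggregate. By associativity, step 2 computes the aggregate of each new node. It discards values only at nodes that become left children. ∎

Since the root of $t_i$ is $w_i$, we obtain the following.

**Theorem 2.** *The algorithm outputs the aggregates of $w_1,\dots,w_k$.*

## 4. Optimality

A *circuit* is a finite directed acyclic graph with input nodes $1,\dots,n$, in which every other node is a *gate* that applies ⊕ to two operands. The *support* $S(v)$ of a node $v$ is the set of inputs from which $v$ can be reached. So $S(x)=\{x\}$ for an input, and the support of a gate is the union of the supports of its operands. Supports need not be intervals, and those of two operands may overlap.

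A circuit *covers* the windows if for each $i$ it has a node $o_i$ with $S(o_i)=w_i$. A circuit whose correctness follows from associativity covers the windows, because rebracketing a term does not change the set of variables in it. The same holds if commutativity and idempotence are used too. In particular, the run of the greedy algorithm is a covering circuit with $N$ gates.

**Lemma 3.** *If $i<j$ and a node $v$ of $t_i$ is contained in $w_j$, then $v$ is contained in a single piece of $w_j$.*

*Proof.* Let $i<h\le j$. Since the margins are monotone, $v\subseteq w_i\cap w_j\subseteq w_h$. If $v$ is a node of $t_{h-1}$, it therefore lies in a piece of $w_h$ and is again a node of $t_h$. Apply this for $h=i+1,\dots,j$. ∎

**Theorem 4.** *Every circuit that covers $w_1,\dots,w_k$ has at least $N$ gates.*

*Proof.* For a gate $g$ with operands $u$ and $v$, let $\mathrm{lo}(g)$ and $\mathrm{hi}(g)$ be the smaller and the larger of the two numbers $\max S(u)$ and $\max S(v)$.

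Let $P=[x,y]$ be a left piece of $w_i$. Follow any path from the input $x$ to $o_i$. Along it, the support grows from $\{x\}$ to $w_i$. Since $x\le y<r_i$, there is a first gate $g$ on the path whose support contains a position greater than $y$. *Charge $(i,P)$ to $g$.* The support of the preceding node contains $x$ and nothing beyond $y$, so its maximum lies in $P$. Hence

$$x\in S(g)\subseteq w_i,\qquad \mathrm{lo}(g)\in P,\qquad \mathrm{hi}(g)\in[y+1,r_i]. \tag{1}$$

By (F1), it suffices to show that no gate is charged twice. Suppose that $(j,Q)$ is also charged to $g$, where without loss of generality $j\ge i$. By (1) applied to $(j,Q)$, we have $S(g)\subseteq w_j$, and the piece $Q$ contains $\mathrm{lo}(g)$ but not $\mathrm{hi}(g)$.

If $j=i$, the pieces $P$ and $Q$ share $\mathrm{lo}(g)$, so $P=Q$.

If $j>i$, then $x\in S(g)\subseteq w_j$ and $r_i\le r_j$ give $[x,r_i]\subseteq w_j$. By (F2) and Lemma 3, the interval $[x,r_i]$ lies in a single piece of $w_j$. By (1), this piece contains both $\mathrm{lo}(g)$ and $\mathrm{hi}(g)$. It must then be $Q$, which does not contain $\mathrm{hi}(g)$, a contradiction. ∎

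This completes the optimality proof. We record two other ways of stating the result. Part (a) is the form used in [1, Section 5]. Part (b) shows that branching on the data does not help in the worst case.

**Corollary 5.**

*(a) Let $s_0$ be empty and let $s_1,\dots,s_k$ be any trees over $w_1,\dots,w_k$. Let $c_i$ be the number of inner nodes of $s_i$ whose interval is not a node of $s_{i-1}$. Then $c_1+\dots+c_k\ge N$.*

*(b) Consider a correct algorithm that obtains elements of $D$ only by reading inputs and applying ⊕. It may know all windows in advance, keep all results, and branch on values. It applies ⊕ at least $N$ times when ⊕ is concatenation and the $a_x$ are distinct letters, and also when ⊕ is union and $a_x=\{x\}$.*

*Proof.* (a) Traverse $s_1,\dots,s_k$ in turn, each from the leaves upward, and add a gate for every counted node. Every other node is a leaf or has an interval that is already a support. This gives a covering circuit with $c_1+\dots+c_k$ gates.

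(b) The run on such an input is a circuit in which the support of each node can be read off from its value. Since the outputs are correct, the circuit covers the windows. ∎

## 5. Complexity

By Theorem 4, any covering circuit bounds $N$ from above. We use the one given by the well-known Two-Stacks method (see [7, 8]).

**Lemma 6.** $N\le 2n-2+k$.

*Proof.* Keep a pivot $p$, initially $0$, and treat the windows in order.

- If $\ell_i>p$, set $p:=r_i$. Add *suffix gates* for $[x,p]$, where $x=p-1,\dots,\ell_i$, each joining $x$ and $[x+1,p]$.
- Otherwise $\ell_i\le p\le r_i$, and $[\ell_i,p]$ has been available since $p$ was set. If $r_i>p$, add those *prefix gates* for $[p+1,y]$, where $y=p+2,\dots,r_i$, that are still missing, each joining $[p+1,y-1]$ and $y$. Then join $[\ell_i,p]$ and $[p+1,r_i]$ with one further gate.

This circuit covers the windows. The suffix gates have distinct left ends in $[1,n-1]$, since those of a new pivot start to the right of the old pivot. The prefix gates have distinct right ends in $[2,n]$, since a new pivot is at least every earlier right margin. There are at most $k$ further gates. Now apply Theorem 4. ∎

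**Theorem 7.** *Assume unit cost for applying ⊕, accessing an input, and storing a value. The algorithm runs in $O(n+k)$ time and $O(\max_i|w_i|)$ working space. If consecutive windows are distinct, it applies ⊕ at most $4n-3$ times and runs in $O(n)$ time.*

*Proof.* Iteration $i$ takes time $O(m_i+d_i)$, where $m_i\ge1$ is the number of pieces and $d_i$ is the number of recursive calls of `reusables`. By (F1), $\sum_i m_i=N+k$. Each recursive call is made from a different inner node of $t_{i-1}$ that starts to the left of $\ell_i$, and such a node occurs in no later tree. Only $N$ inner nodes are ever created, so $\sum_i d_i\le N$. The time bound now follows from Lemma 6.

The space bound holds because only $t_{i-1}$ and $t_i$ are kept, and $t_i$ has $2|w_i|-1$ nodes. Finally, if consecutive windows are distinct, then $\ell_i+r_i$ increases strictly within $[2,2n]$. So $k\le 2n-1$, and Lemma 6 gives $N\le 4n-3$. ∎

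## 6. Applications and Related Work

One motivating application in [1] is taking unions of large sets. Union is commutative and idempotent, and Corollary 5(b) shows that neither law saves a single union in the worst case. Moreover, the greedy algorithm does not look at future windows, so it attains the offline optimum online. As in [1], no optimality is claimed against methods that use inverses or exploit relations among particular input values.

The algorithm, its optimality under associativity, and its linear running time are due to Basin, Klaedtke, and Zălinescu [1]. Their optimality argument compares sequences of trees, as in Corollary 5(a). The contribution here is the charging proof, together with its extension to all covering circuits. Heimes, Traytel, and Schneider [4] verified the algorithm's functional correctness in Isabelle/HOL. We know of no earlier optimality proof other than that of [1].

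The closest antecedent of our argument is the analysis of Signed Greedy for binary search trees by Demaine, Harmon, Iacono, Kane, and Pătraşcu [3]. There, the points added by a greedy sweep correspond to independent rectangles, each of which forces a separate point in any solution of a one-sided covering problem. Viewing intervals as points in the plane makes step 2 resemble that sweep, and this suggested looking for an injection. Step 2 can also be read as path compression, which Tarjan [6] used to evaluate products along tree paths.

Requiring only that outputs have the right supports follows the faithful semigroup model for range queries of Yao [9] and of Chazelle and Rosenberg [2]. Kulikov, Mikhailin, Mokhov, and Podolskii [5] relate the commutative and noncommutative versions of the range query problem in such circuits. Their reduction suggested tracking only an extreme position of each support. The Two-Stacks method used in Lemma 6 is folklore and is described by Tangwongsan, Hirzel, and Schneider [7] and by Maslen and Rockmore [8].
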